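# When Is a Quantum Walk Similarity a Kernel?

Claude

*Autonomous unpublished manuscript*

## Positive Definiteness of the Quantum Jensen-Shannon Graph Kernel

**Abstract:** We study the similarity measure of Rossi, Torsello and Hancock, which merges two graphs and computes the quantum Jensen-Shannon divergence between two time-averaged quantum walks. Minello, Rossi and Torsello proved it positive definite for the Laplacian Hamiltonian at infinite time, provided that the initial amplitudes sum to zero and have a fixed norm on each graph. This excludes the degree-based states for which the measure was designed. We prove that: (1) for the Laplacian at infinite time, the measure is positive definite for *all* initial amplitudes on a class of simple graphs if and only if every graph in the class has a connected complement; (2) in the same setting, giving the merging edges any weight greater than one makes it positive definite on all simple graphs; (3) among the degree-based versions (adjacency, Laplacian or normalised Laplacian Hamiltonian, degrees taken before or after merging, finite or infinite time), exactly one is positive definite on connected graphs with connected complement, and none is on all connected graphs; (4) the theorem of Minello et al. has no finite-time analogue.

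## 1. Introduction

A similarity measure between graphs is an inner product of feature vectors exactly when it is positive definite, and the standard theory of kernel methods rests on this property. Several similarity measures have been built from continuous-time quantum walks and the quantum Jensen-Shannon divergence (QJSD) [1]. Some of them first align the vertices of the graphs [2,3]. The measure of Rossi et al. [4] needs no alignment. It joins the two graphs by all possible edges and compares two walks whose initial amplitudes are the vertex degrees, taken with equal or with opposite signs on the two sides. Its positive definiteness was left open in [4].

General results on the QJSD do not decide the question. Briët and Harremoës [5] showed that its square root embeds in a Hilbert space for qubits and for pure states, and Virosztek [6] showed that this square root is always a metric. Zhang [7] recently proved that the embedding fails for density matrices of dimension at least three. Moreover, both of the states compared in [4] depend on both graphs, so even the metric property does not pass to the graphs.

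The closest earlier result, and the strongest we know of, is Theorem 1 of Minello et al. [8]. It gives positive definiteness for the Laplacian at infinite time when the amplitudes on each graph sum to zero and have squared norm $1/2$. A degree vector never meets the first constraint, and enforcing the constraints is costly: the accuracy reported in [8] on the COIL dataset falls from 70.72% to 13.51%.

Our contributions are the following:

- For the Laplacian at infinite time, we remove both constraints on graphs with connected complement, and we show that they cannot both be removed on any other simple graph (Theorem 1 and Corollary 1);
- In the same setting, we obtain positive definiteness on all simple graphs by reweighting the merging edges, and on a large class of balanced directed graphs (Corollary 1);
- We decide the question left open in [4] for the three usual Hamiltonians, both readings of the degree, and every averaging time (Theorem 2);
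- We show that infinite time is necessary even under the constraints of [8] (Theorem 3).

Section 2 fixes notation and collects the tools we need. Section 3 proves the characterisation at infinite time, Section 4 treats the other versions of the kernel, and Section 5 concludes.

## 2. Graphs and Quantum Walks

### 2.1. Graphs

Graphs are finite and undirected, and they are simple unless we allow nonnegative edge weights explicitly. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $L=D-A$ for the Laplacian and $\mathcal L=I-D^{-1/2}AD^{-1/2}$ for the normalised Laplacian. The all-ones vector is $\mathbf 1$, and $\hat{\mathbf 1}_U$ is the indicator vector of a vertex set $U$ scaled to unit norm.

A graph is *co-connected* if its complement is connected. For a graph on $n$ vertices, $nI-L$ agrees on $\mathbf 1^\perp$ with the Laplacian of the complement. Hence $L\le nI$, and the graph is co-connected exactly when $n$ is not an eigenvalue of $L$. A graph that is not co-connected has a spanning complete bipartite subgraph. Thus all graphs of maximum degree below $n/2$, and all trees other than stars, are co-connected.

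Let $\mathcal G_0$ be the class of connected, co-connected graphs with at least two vertices. We use two families of examples:

- For even $d<n$, the circulant $R(n,d)$ joins each $i\in\mathbb Z_n$ to $i\pm1,\dots,i\pm d/2$. It lies in $\mathcal G_0$ when $2\le d<n/2$.
- For $r,n\ge2$, the graph $B(r,n)$ is $K_{r,n}$ with one edge deleted. It lies in $\mathcal G_0$.

### 2.2. Time-Averaged Walks

A walk with Hermitian Hamiltonian $\mathcal H$ and initial unit vector $\psi$ has state $\psi_t=e^{-i\mathcal Ht}\psi$. Its time averages are

$$\rho_T=\frac1T\int_0^T|\psi_t\rangle\langle\psi_t|\,dt,\qquad \rho_\infty=\sum_\lambda P_\lambda|\psi\rangle\langle\psi|P_\lambda ,$$

where the $P_\lambda$ are the spectral projectors of $\mathcal H$. Put $\eta(x)=-x\log x$, with $\eta(0)=0$, and $S(X)=\operatorname{tr}\eta(X)$ for any positive semidefinite $X$ of finite rank. Then

$$S(cX)=cS(X)-c\log c\,\operatorname{tr}X\qquad(c>0).\tag{1}$$

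For density matrices, $QJSD(\rho,\rho')=S\big(\frac{\rho+\rho'}2\big)-\frac12S(\rho)-\frac12S(\rho')$. It lies in $[0,\log2]$ and equals $\log 2$ when the supports are orthogonal. We use two published facts, valid in every dimension: $\sqrt{QJSD}$ is a metric [6], and $QJSD(\rho,\rho')\le\frac{\log2}{2}\|\rho-\rho'\|_1$ [5,9].

**Lemma 1.** *Fix $T\in(0,\infty]$. Consider a sequence of Hamiltonians, of arbitrary dimensions, with unit vectors $\psi^\pm$ and time averages $\rho_T^\pm$.*

*(a) Changing $\rho_T^\pm$ by $o(1)$ in trace norm, or $\psi^\pm$ by $o(1)$ in norm, changes $QJSD(\rho_T^+,\rho_T^-)$ by $o(1)$.*

*(b) If $\psi^+$ and $\psi^-$ are within $o(1)$ of two mutually orthogonal invariant subspaces, then $QJSD(\rho_T^+,\rho_T^-)\to\log2$.*

*(c) If $\psi^\pm$ lie in the sum of a bounded number of eigenspaces whose eigenvalue gaps tend to infinity, then $\|\rho_T^\pm-\rho_\infty^\pm\|_1\to0$.*

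**Proof.** Part (a) follows from the two facts above, since time averaging does not increase the trace norm. For (b), replace $\psi^\pm$ by their normalised projections onto the two subspaces and apply (a). For (c), the coefficient of $P_\lambda|\psi^\pm\rangle\langle\psi^\pm|P_{\lambda'}$ in $\rho^\pm_T$ has modulus at most $2/(T|\lambda-\lambda'|)$ when $\lambda\ne\lambda'$. $\square$

### 2.3. Positive Definite Kernels

A real symmetric kernel $k$ is *positive definite* if $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ for all finite families of points and real coefficients. It is *conditionally positive definite* if this holds whenever $\sum_ic_i=0$.

Sums, products and pointwise limits of positive definite kernels are positive definite [10]. On $(0,\infty)$, so is

$$\frac1{a+b}=\int_0^\infty e^{-ta}e^{-tb}\,dt.\tag{2}$$

If $k$ is conditionally positive definite and $k(x,x)=\log2$ for all $x$, then by Schoenberg's theorem [10]

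$$\Delta(x,y)=\sqrt{\log2-k(x,y)}\tag{3}$$

satisfies the triangle inequality.

## 3. The Kernel on the Merged Graph

A *marked graph* is a pair $(G,\xi)$, where $\xi$ is a nonzero complex vector indexed by the vertices of $G$. Let $x=(G_1,\xi)$ and $y=(G_2,\chi)$ have $n$ and $m$ vertices, and put $N=n+m$. The *merged graph* is the disjoint union of $G_1$ and $G_2$, together with an edge of weight $w>0$ between every vertex of $G_1$ and every vertex of $G_2$. The construction of [4,8] is the case $w=1$.

Given a Hamiltonian on the merged graph, set

$$\psi^\pm=\frac{(\xi,\pm\chi)}{\sqrt{\|\xi\|^2+\|\chi\|^2}},\qquad k_T(x,y)=QJSD(\rho_T^+,\rho_T^-).$$

For $\mathcal H\in\{A,L,\mathcal L\}$ this kernel is symmetric. It also satisfies $k_T(x,x)=\log2$, because $\psi^\pm$ then lie in the two eigenspaces of the swap of the two copies, which commutes with $\mathcal H$.

In the rest of this section $\mathcal H=L$, $T=\infty$, and the graphs may have nonnegative edge weights.

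### 3.1. A Closed Form

Let $p_\lambda=P_\lambda(\xi,0)$ and $q_\lambda=P_\lambda(0,\chi)$. Up to the common normalisation, the $\lambda$-block of $\rho_\infty^\pm$ is $|p_\lambda\pm q_\lambda\rangle\langle p_\lambda\pm q_\lambda|$, and that of their mean is $|p_\lambda\rangle\langle p_\lambda|+|q_\lambda\rangle\langle q_\lambda|$. The logarithmic terms in Equation (1) cancel, so

$$k_\infty(x,y)=\frac{\sum_\lambda F(p_\lambda,q_\lambda)}{\|\xi\|^2+\|\chi\|^2},\tag{4}$$

where

$$F(p,q)=S\big(|p\rangle\langle p|+|q\rangle\langle q|\big)-\tfrac12\eta(\|p+q\|^2)-\tfrac12\eta(\|p-q\|^2).$$

If $p\perp q$, then $F(p,q)=J(\|p\|^2,\|q\|^2)$. If $p$ and $q$ are the multiples $z$ and $z'$ of one unit vector, then $F(p,q)=g(z,z')$. Here

$$J(a,b)=\eta(a)+\eta(b)-\eta(a+b),$$

$$g(z,z')=\eta(|z|^2+|z'|^2)-\tfrac12\eta(|z+z'|^2)-\tfrac12\eta(|z-z'|^2).$$

The function $g$ is even in each variable, and $g(cz,cz')=|c|^2g(z,z')$.

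The Laplacian spectrum of a join is well known [11,12]. In our notation

$$L=\begin{pmatrix}L_{G_1}+wmI&-w\mathbf 1_n\mathbf 1_m^\top\\-w\mathbf 1_m\mathbf 1_n^\top&L_{G_2}+wnI\end{pmatrix}.$$

The unit vectors

$$e=\frac{(\mathbf 1_n,\mathbf 1_m)}{\sqrt N},\qquad f=\frac{(m\mathbf 1_n,-n\mathbf 1_m)}{\sqrt{nmN}}$$

are eigenvectors with eigenvalues $0$ and $wN$. Let $M_1$ and $M_2$ be the restrictions of $wnI-L_{G_1}$ and $wmI-L_{G_2}$ to the vectors with zero sum. On the orthogonal complement of $e$ and $f$, the matrix $L$ acts as $wNI-(M_1\oplus M_2)$, and all its eigenvalues there are positive.

Let $\alpha_\mu$ be the squared norm of the projection of $\xi$ onto $\ker(M_1-\mu I)$, and define $\beta_\mu$ likewise from $\chi$ and $M_2$. Put $\sigma=\langle\mathbf 1|\xi\rangle$ and $\tau=\langle\mathbf 1|\chi\rangle$.

- Each $\mu\neq0$ contributes $J(\alpha_\mu,\beta_\mu)$ to the numerator of Equation (4).
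- The components of $(\xi,0)$ and $(0,\chi)$ along $e$ are $\sigma/\sqrt N$ and $\tau/\sqrt N$.
- Their components along $f$ are $\sqrt{nm/N}\,\sigma/n$ and $-\sqrt{nm/N}\,\tau/m$.

The vector $f$ shares its eigenspace with the kernels of $M_1$ and $M_2$. This causes no interaction if $\alpha_0=\beta_0=0$, or if $\sigma=\tau=0$. In either case

$$k_\infty(x,y)=\frac1{\|\xi\|^2+\|\chi\|^2}\left[\frac{g(\sigma,\tau)+nm\,g(\sigma/n,\tau/m)}{n+m}+\sum_\mu J(\alpha_\mu,\beta_\mu)\right].\tag{5}$$

For real, normalised amplitudes and $w=1$, this is a regrouping of Equation (25) of [8], where the eigenvalue $n+m$ is treated as simple. The constraints of [8] serve to make the terms in $g$ vanish. We show next that these terms can be kept, and that the shared eigenspace is the real obstruction.

### 3.2. Positive Definiteness

The statement about $J$ in the next lemma is the classical fact behind [8]. The series argument for $g$ is similar to the treatment of pure states in [5].

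**Lemma 2.** *The kernel $J$ is positive definite on $[0,\infty)$, and $g$ is positive definite on $\mathbb C$.*

**Proof.** We have

$$J(a,b)=\int_0^\infty(1-e^{-ta})(1-e^{-tb})\,\frac{dt}{t^2},$$

since both sides vanish on the axes and have mixed derivative $1/(a+b)$. This proves the first claim.

The function $g$ vanishes when either argument is zero. Otherwise put $s=|z|^2+|z'|^2$ and $u=2\operatorname{Re}(z\bar z')/s\in[-1,1]$. Then

$$g(z,z')=\frac s2\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]=\sum_{j\ge1}\frac1{2j(2j-1)}\,\frac{\big(2\operatorname{Re}(z\bar z')\big)^{2j}}{(|z|^2+|z'|^2)^{2j-1}}.$$

Each term is a positive multiple of a product of powers of the inner product $\operatorname{Re}(z\bar z')$ and of a kernel of the form (2). $\square$

**Theorem 1.** *Let $\mathcal H=L$, $T=\infty$ and $w>0$, and allow nonnegative edge weights. Write $n_G$ for the number of vertices of $G$.*

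*(i) The kernel $k_\infty$ is positive definite on the set of all marked graphs $(G,\xi)$ with $\xi\perp\ker(L_G-wn_GI)$. It is also positive definite on the set of all marked graphs with $\xi\perp\mathbf 1$.*

*(ii) If $wn_G$ is an eigenvalue of $L_G$, then $k_\infty$ fails to be conditionally positive definite on three marked graphs with underlying graph $G$.*

*Consequently, $k_\infty$ is positive definite for all initial amplitudes on a class of graphs if and only if no graph $G$ in the class has $wn_G$ as a Laplacian eigenvalue.*

The second assertion of (i) contains Theorem 1 of [8].

**Proof.** (i) Equation (5) holds throughout each of the two sets. The quantities $n$, $\sigma$, $\alpha_\mu$ and $\|\xi\|^2$ depend only on $x$, and their counterparts depend only on $y$. So $g(\sigma,\tau)$, $g(\sigma/n,\tau/m)$ and $J(\alpha_\mu,\beta_\mu)$ are positive definite kernels in $(x,y)$ by Lemma 2. The same holds for $nm$, and by Equation (2) for $1/(n+m)$ and $1/(\|\xi\|^2+\|\chi\|^2)$. Equation (5) is built from these by sums and products.

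(ii) Let $h$ be a real unit eigenvector of $L_G$ with eigenvalue $wn$, and let $o=\mathbf 1/\sqrt n$. Then $h\perp o$. Put

$$x_\epsilon=(G,\,o+\sqrt\epsilon\,h),\qquad y_b=(G,\,b\,o),$$

so that $x_0=y_1$. For the pair $(x_\epsilon,y_b)$ only the eigenvalues $0$ and $2wn$ contribute to Equation (4). The first contributes $\frac12g(1,b)$. For the second we have $p=f/\sqrt2+\sqrt\epsilon\,(h,0)$ and $q=-bf/\sqrt2$.

The Gram matrix of $p$ and $q$ has trace $(1+b^2)/2+\epsilon$ and determinant $b^2\epsilon/2$. Writing $\theta_+\ge\theta_-$ for its eigenvalues, we get

$$k_\infty(x_\epsilon,y_b)=\frac{\frac12g(1,b)+\eta(\theta_+)+\eta(\theta_-)-\frac12\eta\big(\frac{(1-b)^2}2+\epsilon\big)-\frac12\eta\big(\frac{(1+b)^2}2+\epsilon\big)}{1+b^2+\epsilon}.$$

For $b=2$ we have $\theta_-=\frac45\epsilon+O(\epsilon^2)$, and every term other than $\eta(\theta_-)$ is smooth at $\epsilon=0$. Hence

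$$k_\infty(x_\epsilon,y_2)-k_\infty(x_0,y_2)=\tfrac4{25}\,\epsilon\log(1/\epsilon)+O(\epsilon).\tag{6}$$

For $b=1$ we have $\theta_-=\epsilon/2+O(\epsilon^2)$ and $\theta_+=1+\epsilon/2+O(\epsilon^2)$. Since $\frac12g(1,1)=\log2$ and $\frac12\eta(2a)=\eta(a)-a\log2$, the numerator equals

$$(2+\epsilon)\log2+\big[\eta(\theta_-)-\eta(\epsilon/2)\big]+\big[\eta(\theta_+)-\eta(1+\epsilon/2)\big].$$

Therefore

$$k_\infty(x_\epsilon,x_0)=\log2+O\big(\epsilon^2\log(1/\epsilon)\big).\tag{7}$$

As $\Delta$ is bounded, Equation (6) shows that $|\Delta(x_\epsilon,y_2)-\Delta(x_0,y_2)|$ is at least a positive constant times $\epsilon\log(1/\epsilon)$ for small $\epsilon$. Equation (7) gives $\Delta(x_\epsilon,x_0)=O\big(\epsilon\sqrt{\log(1/\epsilon)}\big)$. So the triangle inequality fails for small $\epsilon$. $\square$

### 3.3. Simple, Weighted and Directed Graphs

A directed graph is *balanced* if the in-degree and out-degree agree at every vertex. Following [8], directed graphs are merged by adding all arcs in both directions between them. The Hamiltonian is then Chung's Laplacian [13], namely $\Pi-\frac12(\Pi P+P^\top\Pi)$. Here $P$ is the transition matrix of the classical random walk on the merged graph, and $\Pi$ is the diagonal matrix of its stationary distribution.

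**Corollary 1.** *Let $T=\infty$, and allow all nonzero initial amplitudes.*

*(a) For $\mathcal H=L$ and $w=1$, the kernel is positive definite on a class of simple graphs if and only if all its members are co-connected.*

*(b) For $\mathcal H=L$ and any fixed $w>1$, it is positive definite on all graphs with edge weights in $[0,1]$.*

*(c) For Chung's Laplacian, it is positive definite on the balanced loopless directed graphs whose vertices cannot be split into two nonempty parts joined by all arcs in both directions.*

**Proof.** For weights in $[0,1]$, the restriction of $nI-L_G$ to $\mathbf 1^\perp$ is that of the Laplacian with the complementary weights. It is positive semidefinite, and it is singular exactly when the complementary weighted graph is disconnected. With Theorem 1, this gives (a) and (b).

In (c) the merged graph is balanced and strongly connected, so its stationary distribution is proportional to the degrees. Chung's Laplacian is then a positive multiple of $D-\frac12(A+A^\top)$, and rescaling $\mathcal H$ does not change $k_\infty$. Theorem 1 applies to the weights $\frac12(A+A^\top)$, whose complementary weighted graph is connected by assumption. $\square$

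## 4. Degree-Based States and Finite Time

From now on $w=1$ and all graphs are simple.

### 4.1. The Degree-Based Kernels

The kernel of [4,8] takes the amplitude of a vertex to be its degree. This can mean the *internal* degree, in the original graph, or the *merged* degree, in the merged graph. We treat both readings. In the second the amplitudes depend on both graphs, but Equation (5) still applies to each pair of co-connected graphs. In both, $k_T(G,G)=\log2$.

**Theorem 2.** *Let $\mathcal H\in\{A,L,\mathcal L\}$ and $T\in(0,\infty]$, and take the internal or the merged degrees as amplitudes.*

*(i) The kernel is positive definite on $\mathcal G_0$ if and only if $\mathcal H=L$, the degrees are internal, and $T=\infty$.*

*(ii) No choice is positive definite on all connected graphs with at least two vertices.*

*In every negative case, conditional positive definiteness fails on a set of at most four graphs.*

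**Proof.** The positive case follows from Corollary 1(a). For the negative cases we use graphs indexed by an integer $\ell\to\infty$, with $T$ fixed.

*Case 1: $\mathcal H\in\{A,\mathcal L\}$, internal degrees.* Take

$$G_1=R(10\ell,4\ell),\qquad G_2=R(40\ell,2\ell),\qquad G_3=R(10\ell^3,4).$$

All three degree vectors have squared norm $160\ell^3$. Merge two of these graphs, with vertex sets $V,V'$, orders $n,m$ and degrees $d,d'$. Then $\psi^\pm=(\hat{\mathbf 1}_V\pm\hat{\mathbf 1}_{V'})/\sqrt2$. The plane spanned by $\hat{\mathbf 1}_V$ and $\hat{\mathbf 1}_{V'}$ is invariant, and on it $A$ and $I-\mathcal L$ are

$$\begin{pmatrix}d&\sqrt{nm}\\\sqrt{nm}&d'\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\frac d{d+m}&\gamma\\\gamma&\frac{d'}{d'+n}\end{pmatrix},\qquad\gamma=\sqrt{\frac{nm}{(d+m)(d'+n)}}.$$

For the two pairs containing $G_3$, the ratios of the diagonal entries to the off-diagonal entry tend to zero. The eigenvectors therefore approach $\psi^\pm$, and $k_T\to\log2$ by Lemma 1(b).

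For the pair $(G_1,G_2)$, the first matrix is $\ell$ times a fixed matrix and the second is fixed. Both have unequal diagonal entries, so $\psi^+$ is not an eigenvector. Thus $\rho_T^+$ converges to a state of rank two: it is independent of $\ell$ for $\mathcal L$, and it tends to $\rho_\infty^+$ for $A$. Since $\psi^\pm$ form an orthonormal basis of the plane, $\rho_T^++\rho_T^-=I_2$ and $k_T=\log2-S(\rho_T^+)$.

Hence $\Delta(G_1,G_2)$ has a positive limit, while $\Delta(G_1,G_3)$ and $\Delta(G_2,G_3)$ tend to zero. This violates the triangle inequality.

*Case 2: $\mathcal H\in\{A,\mathcal L\}$, merged degrees.* Take the 5-cycle $C_5$ together with $B(5,\ell)$ and $B(5,\ell^2)$.

First merge $C_5$ with $B(5,n)$, where $n\to\infty$. Let $X$ be the vertex set of the cycle, and let $Y$ and $Z$ be the sides of sizes $5$ and $n$. The merged degrees are $n+O(1)$ on $X\cup Y$. On $Z$ they equal $10$, except for one vertex of degree $9$. Hence

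$$\psi^+=\hat{\mathbf 1}_{X\cup Y}+o(1),\qquad\psi^-=(\hat{\mathbf 1}_X-\hat{\mathbf 1}_Y)/\sqrt2+o(1).$$

Let $K$ be $A/\sqrt{10n}$ or $I-\mathcal L$, according to the Hamiltonian. Comparing entries shows that $K$ is within $O(n^{-1/2})$, in Frobenius norm, of

$$|\hat{\mathbf 1}_{X\cup Y}\rangle\langle\hat{\mathbf 1}_Z|+|\hat{\mathbf 1}_Z\rangle\langle\hat{\mathbf 1}_{X\cup Y}|.$$

So $\|K\psi^-\|\to0$ and $\|(I-K^2)\psi^+\|\to0$. It follows that $\psi^-$ is within $o(1)$ of the spectral subspace of $K$ for $[-\frac12,\frac12]$, and that $\psi^+$ is within $o(1)$ of its orthogonal complement. By Lemma 1(b), $k_T(C_5,B(5,n))\to\log2$.

Now merge $B(5,\ell)$ with $B(5,\ell^2)$. The amplitudes have squared norm at least $\ell^5$ on the first graph and $O(\ell^4)$ on the second. Thus $\|\psi^+-\psi^-\|\to0$, and $k_T\to0$ by Lemma 1(a). The triangle inequality fails again.

*Case 3: $\mathcal H=L$, merged degrees.* Define $G(n,c,d,j)$ on two copies of $\mathbb Z_{n/2}$ as follows. Place $R(n/2,d-c+j)$ on the first copy and $R(n/2,d-c-j)$ on the second. Join each vertex $i$ of the first copy to the vertices $i,\dots,i+c-1$ of the second. We use the two types

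$$(n,c,d)=(40\ell,14\ell,16\ell)\quad\text{and}\quad(32\ell,10\ell,24\ell),$$

with $j$ even and $0\le j\le\ell$. These graphs lie in $\mathcal G_0$, since the edges between the copies form a connected spanning subgraph, and so do the non-edges.

Let $\zeta$ equal $1$ on the first copy and $-1$ on the second. The internal degree vector is $d\mathbf 1+j\zeta$, and $L_G\zeta=2c\zeta$. For both types $n-2c=12\ell$, so the only possibly nonzero $\alpha_\mu$ is $\alpha_{12\ell}=nj^2$.

Merge two such graphs, with parameters $(n,d,j)$ and $(m,d',j')$, and put $V=nj^2$ and $V'=mj'^2$. Equation (5) gives

$$k_\infty=\frac{W+J(V,V')}{\Omega+V+V'},$$

where

$$\Omega=n(d+m)^2+m(d'+n)^2,\qquad W=\frac{g\big(n(d+m),m(d'+n)\big)+nm\,g(d+m,d'+n)}{n+m}.$$

Only the eigenvalues $0$, $N-12\ell$ and $N$ occur, so $k_T-k_\infty\to0$ by Lemma 1(a,c). Both $\Omega$ and $W$ are homogeneous of degree three and independent of $j,j'$. After division by $(8\ell)^3$ they become constants $\Omega_{ab}$ and $W_{ab}$, indexed by the types $a,b\in\{1,2\}$, with

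$$\Omega_{11}=490,\qquad\Omega_{22}=392,\qquad\Omega_{12}=436.$$

Fix a small $v>0$. Let $G_a$ be the graph of type $a$ with $j=0$. Let $G_a'$ be of type $a$, with $j$ chosen so that $nj^2/(8\ell)^3\to v$. Conditional positive definiteness would make the $2\times2$ matrix with entries

$$k_T(G_a',G_b')-k_T(G_a',G_b)-k_T(G_a,G_b')+k_T(G_a,G_b)$$

positive semidefinite. As $\ell\to\infty$, these entries tend to

$$\frac{W_{ab}+2v\log2}{\Omega_{ab}+2v}-\frac{2W_{ab}}{\Omega_{ab}+v}+\frac{W_{ab}}{\Omega_{ab}}=\frac{2v\log2}{\Omega_{ab}}+O(v^2).$$

But $436^2=190096<192080=490\cdot392$, so the matrix $(1/\Omega_{ab})$ has negative determinant. This is a contradiction for small $v$.

*Case 4: $\mathcal H=L$, internal degrees.* For even $\ell$ take

$$G_1=R(\ell^8,\ell^6),\qquad G_2=K_{\ell^2,\ell^9},\qquad G_3=K_{\ell^6,\ell^7}.$$

Let $U_1$ be the vertex set of $G_1$, and let $U_2$ and $U_3$ be the smaller sides of $G_2$ and $G_3$. The degree vector of $G_a$ is $\ell^{10}(\hat{\mathbf 1}_{U_a}+o(1))$. When $G_a$ and $G_b$ are merged, we therefore have

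$$\psi^\pm=(\hat{\mathbf 1}_{U_a}\pm\hat{\mathbf 1}_{U_b})/\sqrt2+o(1).$$

In the merged graph, every vertex of $U_a$ is adjacent to every vertex outside $U_a$. Hence $\hat{\mathbf 1}_{U_a}-\sqrt{|U_a|/N}\,e$ is an eigenvector with eigenvalue $N$, and the same holds for $U_b$.

For the pairs $(G_1,G_2)$ and $(G_2,G_3)$, both $|U_a|/N$ and $|U_b|/N$ tend to zero. So $\psi^\pm$ are within $o(1)$ of two orthogonal eigenvectors, and $k_T\to\log2$.

For $(G_1,G_3)$, we have $|U_1|/N\to1$ and $|U_3|/N\to0$. So $\psi^\pm=(e\pm f')/\sqrt2+o(1)$, where $f'$ is a unit eigenvector with eigenvalue $N$. The two vectors $(e\pm f')/\sqrt2$ have the same infinite-time average, and Lemma 1(a,c) gives $k_T\to0$. The triangle inequality thus fails on connected graphs for every $T\in(0,\infty]$.

It remains to move this example into $\mathcal G_0$ when $T<\infty$. Replace $G_2$ and $G_3$ by $B(\ell^2,\ell^9)$ and $B(\ell^6,\ell^7)$. This changes $\psi^\pm$ by $o(1)$, which is harmless by Lemma 1(a). It also replaces $L$ by the Laplacian $L'$ of a graph with at most two edges removed.

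For the original $\psi^\pm$, the vector $e^{-iLt}\psi^\pm$ is constant on $U_1$ and on each side of the bipartite graphs involved. These sets have at least $\ell^2$ vertices, so all its entries have modulus at most $1/\ell$. By Duhamel's formula, for $0\le t\le T$,

$$\|e^{-iL't}\psi^\pm-e^{-iLt}\psi^\pm\|\le\int_0^t\|(L'-L)e^{-iLs}\psi^\pm\|\,ds=O(T/\ell).$$

The time averages therefore change by $o(1)$ in trace norm, and the three limits persist. $\square$

### 4.2. Zero-Sum Amplitudes at Finite Time

We finally show that the constraints of [8] do not help at finite time. The underlying obstruction is that the QJSD has no Hilbert space embedding on positive $2\times2$ matrices, which is due to Zhang [7]. We have to reach this obstruction from walks on graphs. We also need it for real matrices near the identity, and we verify that form directly, using the Cayley operator from the analysis of symmetric cones [14].

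**Theorem 3.** *Let $\mathcal H=L$ and $0<T<\infty$. Then $k_T$ is not conditionally positive definite on the marked graphs $(G,\xi)$ with $G\in\mathcal G_0$, $\xi$ real, $\xi\perp\mathbf 1$ and $\|\xi\|^2=\frac12$.*

**Proof.** Let $\varepsilon_\mu(t)=T^{-1/2}e^{-i\mu t}\in L^2[0,T]$. For $x=(G_1,\xi)$ define $\mathcal U_x:L^2[0,T]\to\mathbb C^n$ by

$$\mathcal U_x\phi=T^{-1/2}\int_0^T\phi(t)\,e^{iM_1t}\xi\,dt.$$

Then

$$\Gamma_x:=\mathcal U_x^*\mathcal U_x=\sum_\mu\alpha_\mu|\varepsilon_\mu\rangle\langle\varepsilon_\mu|.$$

Since $\psi_t^\pm=e^{-iNt}(e^{iM_1t}\xi,\pm e^{iM_2t}\chi)$, we have $\rho_T^\pm=\mathcal V_\pm\mathcal V_\pm^*$, where $\mathcal V_\pm\phi=(\mathcal U_x\phi,\pm\mathcal U_y\phi)$. So $\rho_T^\pm$ has the same nonzero spectrum as $\Gamma_x+\Gamma_y$. The mean of $\rho_T^+$ and $\rho_T^-$ is $\mathcal U_x\mathcal U_x^*\oplus\mathcal U_y\mathcal U_y^*$. Therefore

$$k_T(x,y)=S(\Gamma_x)+S(\Gamma_y)-S(\Gamma_x+\Gamma_y).$$

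Suppose that $k_T$ is conditionally positive definite. Then so is $-S(\Gamma_x+\Gamma_y)$.

*Step 1: arbitrary frequencies.* The Laplacian eigenvalues of the Cartesian product of $r$ cycles of length $\ell$ become dense in $[0,4r]$ as $\ell\to\infty$. For large $\ell$ the complement of this product lies in $\mathcal G_0$, and its operator $M_1$ is the Laplacian of the product restricted to $\mathbf 1^\perp$. Hence the weights $\alpha_\mu$ can be chosen freely, with total $\frac12$, at points arbitrarily near any finite set of positive frequencies.

Let $\mathcal K$ be the cone of finite nonnegative combinations of the operators $|\varepsilon_\mu\rangle\langle\varepsilon_\mu|$, $\mu\in\mathbb R$. The entropy is continuous on operators of bounded rank, a common shift of all frequencies is a unitary conjugation, and Equation (1) allows rescaling. It follows that $-S(X+Y)$ is conditionally positive definite on every subset of $\mathcal K$ of constant trace.

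After an affine change of the time variable, we may assume that the time interval is $[-\pi,\pi]$. Then $(\varepsilon_j)_{j\in\mathbb Z}$ is an orthonormal basis, and

$$\langle\varepsilon_j|\varepsilon_\mu\rangle=\frac{\sin\pi(\mu-j)}{\pi(\mu-j)}.$$

*Step 2: compression to two dimensions.* Take finitely many $X_i\in\mathcal K$, and add multiples of $|\varepsilon_2\rangle\langle\varepsilon_2|$ to make their traces equal. For $\ell\ge2$, let $E\in\mathcal K$ be the projector onto the span of the $\varepsilon_j$ with $|j|\le\ell$ and $j\ne0,1$. Put $E^\perp=I-E$.

For fixed $X\in\mathcal K$ and $s\to\infty$, the eigenvalues of $sE+X$ are within $O(1/s)$ of those of its block diagonal part $(sE+EXE)\oplus E^\perp XE^\perp$. Hence

$$S(sE+X)=\eta(s)\operatorname{tr}E-(1+\log s)\operatorname{tr}(EX)+S(E^\perp XE^\perp)+o(1).$$

Apply Step 1 to the operators $X_i+\frac s2E$. The first two terms above are affine in $X=X_i+X_j$, so they cancel against coefficients with zero sum.

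Now let $s\to\infty$ and then $\ell\to\infty$. The projector $E^\perp$ converges strongly to the projector $Q$ onto $\operatorname{span}(\varepsilon_0,\varepsilon_1)$, which annihilates $\varepsilon_2$. So $-S(X+Y)$ is conditionally positive definite on the whole cone $Q\mathcal KQ$.

For $\mu=0,1,\frac12,\frac32$, the vectors $Q\varepsilon_\mu$ are proportional to $(1,0)$, $(0,1)$, $(1,1)$ and $(-1,3)$. Thus $Q\mathcal KQ$ contains a neighbourhood of $I_2$ in the real symmetric $2\times2$ matrices.

*Step 3: a local obstruction.* Write $X=\begin{pmatrix}a+b&c\\c&a-b\end{pmatrix}$, and put $r^2=b^2+c^2$ and $\varphi(a)=a\log a$. Near $2I_2$ the function $\Phi=-S$ is analytic, and

$$\Phi(X)=\varphi(a+r)+\varphi(a-r)=2\varphi(a)+\varphi''(a)r^2+\tfrac1{12}\varphi^{(4)}(a)r^4+O(r^6).$$

Let $\mathcal D=\partial_a^2-\partial_b^2-\partial_c^2$. Its central difference approximations at $I_2$ have coefficients with zero sum. Applying them to both variables of $\Phi(X+Y)$ and passing to the limit gives $\mathcal D^2\Phi(2I_2)\ge0$, by Step 2.

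However, $(\partial_b^2+\partial_c^2)r^2=4$ and $(\partial_b^2+\partial_c^2)^2r^4=64$, so

$$\mathcal D^2\Phi(2I_2)=\Big(2-8+\frac{64}{12}\Big)\varphi^{(4)}(2)=-\frac16.$$

This contradiction completes the proof. $\square$

## 5. Conclusions

With the Laplacian at infinite time, the quantum Jensen-Shannon kernel needs no constraint on its initial state, provided that the graphs are co-connected or, for arbitrary simple graphs, that the merging edges have weight above one. In particular, the internal degrees can be used as they are, with the sign pattern for which the kernel was designed. Every other degree-based version considered here is indefinite on $\mathcal G_0$, and the zero-sum version is indefinite at every finite time.

Our counterexamples are asymptotic families, so they do not imply that the Gram matrix of a particular benchmark dataset is indefinite. We have run no classification experiments, and the effect of the weight $w$ on accuracy remains to be measured. Positive definiteness for directed graphs that are not balanced, and for the merged graphs weighted by node signatures in [8], is not addressed by our positive results.
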